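# On the Number of Variables in Solution Functions of Linear Programs: Optimal Approximation and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many decision variables a linear program (LP) needs for its solution function to approximate a function with $k$ bounded derivatives on $[0,1]^d$ within $\epsilon$, using about $N=\epsilon^{-d/k}$ constraints. Jin et al. (2023) reach this number of constraints with a deep network of LPs that has order $N$ variables. We prove that, for $3\le k<2d$: *(1)* if every constraint contains one variable, then $\Theta(\log(1/\delta))$ variables are necessary and sufficient for $O(N^{1+\delta})$ constraints; *(2)* in the same class, $\Theta(\log\log(1/\epsilon))$ variables are necessary and sufficient for $O(N)$ constraints; and *(3)* if up to $\sqrt N$ constraints may link several variables, the threshold drops to $\Theta(\log d)$, for $k\ge4$ and large $d$. The constants in all three variable counts depend only on $k$. The lower bounds allow arbitrary real coefficients.

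## 1 Introduction

Our subject is the solution function of a parametric LP, followed by an affine readout:

$$
z(x)=\arg\min_{z\in\mathbb R^n}\{\mathbf c^\top z:\ Az\le b+Bx\},\qquad \pi(x)=v^\top z(x)+v_0. \tag{1}
$$

The input $x$ ranges over $X=[0,1]^d$, and the minimizer is required to exist and be unique on $X$. The program has $n$ variables and $m$ constraints.

Jin et al. (2023) give two approximation theorems for solution functions. The first uses one LP with $d+1$ variables and $O(\epsilon^{-d/2})$ constraints, so it exploits only two derivatives. The second exploits $k$ derivatives and needs $O(\epsilon^{-d/k})$ constraints. It also needs order $\epsilon^{-d/k}$ variables, depth $2k$, and products of parameters with variables. The gap between the two theorems raises two questions:

**(1)** Can one LP with few variables attain the rate of the deep construction?

**(2)** If so, how few variables are enough?

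### 1.1 Why count variables?

Variables and constraints have different computational costs. For fixed $n$, an LP can be solved in time linear in $m$ (Megiddo 1984). At a nondegenerate optimum, differentiating the solution requires only an $n\times n$ linear system. The number of variables also governs how far constraints can cooperate: an optimal basis combines $n$ of them, and these combinations are what allow $m$ constraints to produce many more than $m$ affine pieces.

### 1.2 Contributions

Call a constraint *linking* if it contains at least two decision variables. Call a program *separable* if it has no linking constraints. Put $N=\epsilon^{-d/k}$.

- We construct separable programs whose excess in the exponent of $N$ decays exponentially in $n$, at a speed independent of $d$ (Theorem 1).
- We attain $O(N)$ constraints with one LP that has $O_k(\log d)$ variables and at most $\sqrt N$ linking constraints (Theorem 2).
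- We prove that both variable counts have optimal order in their classes (Theorem 3).

| Construction | Variables | Constraints |
|---|---|---|
| Jin et al., one LP | $d+1$ | $O(N^{k/2})$ |
| Jin et al., depth $2k$ | $O(N)$ | $O(N)$ |
| Separable LP | $\Theta(\log(1/\delta))$ | $O(N^{1+\delta})$ |
| Separable LP | $\Theta(\log\log(1/\epsilon))$ | $O(N)$ |
| At most $\sqrt N$ linking constraints | $\Theta(\log d)$ | $O(N)$ |

### 1.3 Related work

**Sums of piecewise affine functions.** The closest approximation result we know is due to Davydov and Rabarison (2014). For $k=3$, they obtain error $O(m^{-6/(2d+1)})$ with a sum of piecewise affine functions on $d$ convex partitions having $m$ cells in total. This corresponds to $m=O(N^{1+1/(2d)})$. Theorem 1 reaches that exponent with $O(\log d)$ summands, and reaches every exponent above $1$ with boundedly many. Theorem 3 shows that no bounded number reaches exponent $1$. For piecewise constants on one convex partition, see Davydov, Kozynenko and Skorokhodov (2019). Refining different summands in different directions goes back to Smolyak (1963).

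**LPs and neural networks.** Differences of max-affine functions are standard in maxout networks (Goodfellow et al. 2013) and inverse parametric programming (Hempel, Goulart and Lygeros 2015). Work on extended formulations counts inequalities and leaves the number of variables free (Kwan, Sauermann and Zhao 2020; Hertrich and Loho 2024; Black et al. 2026). Very deep ReLU networks need only $O(\sqrt N)$ neurons (Siegel 2023), but their direct LP simulation spends a variable on every neuron. Our dictionary of local approximants follows the caching idea of Yarotsky (2017).

**Data structure lower bounds.** Our lower bound adapts cell sampling (Panigrahy, Talwar and Wieder 2010; Larsen 2012). Charging different variables to different scales is inspired by the chronogram method (Fredman and Saks 1989). The additional difficulties here are that cells have arbitrary convex shapes and store real numbers.

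## 2 Preliminaries

### 2.1 Model class and notation

Let $F_{k,d}$ be the unit ball of $W^{k,\infty}(X)$. Errors are measured in the uniform norm, and $|E|$ denotes volume. The constants $c,C>0$ and the constants in $O(\cdot)$ may depend on $k$ and $d$, as may the meaning of "small $\epsilon$". Constants in $\Theta(\cdot)$ and $O_k(\cdot)$ depend only on $k$.

### 2.2 Complexity of a program

Let $m^*(n,q,\epsilon)$ be the least $m$ such that every $f\in F_{k,d}$ is within $\epsilon$ of some function (1) with at most $n$ variables and $m$ constraints, of which at most $q$ are linking. Every coefficient may depend on $f$.

Standard counting arguments give a first limit on what is possible.

**Proposition 1.** *For all $n,q$ and small $\epsilon$, the number $m=m^*(n,q,\epsilon)$ satisfies*
$$m^n\ge c\,\epsilon^{-d/2},\qquad mn^2\log(mN)\ge cN.$$

Thus $m\ge N^{1-o(1)}$ unless there are polynomially many variables, and $m=O(N)$ requires $n\ge k/2$.

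## 3 Approximation by separable programs

In a separable program, each variable is a maximum or a minimum of affine functions of $x$. The first construction of Jin et al. subtracts two such functions. A few more are enough to exploit higher smoothness.

**Theorem 1.** *For each $k\ge3$ there are $a,n_0>0$ such that, for all $d>k/2$, $n\ge n_0$ and $0<\epsilon<1$,*
$$m^*(n,0,\epsilon)\le C\,N^{1+2^{-an}}.$$

The proof rests on two observations.

- A continuous function that is nearly affine on the cells of a recursive hyperplane subdivision costs two variables in total and two constraints per cell.
- A monomial of bounded degree involves few coordinates, so its cells need to be thin in only a small fraction of the directions.

A bounded number of variables therefore handles a whole band of scales, and each band shrinks the excess exponent by a fixed factor.

Some restriction on $d$ is necessary. A separable solution function has at most $m$ pieces on a line, so a quadratic target forces $m\ge c\epsilon^{-1/2}$. For $k>2d$, this exceeds $N$ by a power of $1/\epsilon$.

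## 4 The role of linking constraints

Theorem 1 needs a slowly growing number of variables to reach $O(N)$ constraints. A few linking constraints remove the dependence on accuracy.

**Theorem 2.** *For each $k\ge3$ there are $d_0,a'$ such that, for $d\ge d_0$, $n\ge a'\log d$ and small $\epsilon$,*
$$m^*(n,\sqrt N,\epsilon)\le CN.$$

After $O_k(\log d)$ bands have been removed, the remainder has few distinct rounded Taylor polynomials. Two variables compute the index of the local polynomial, and the linking constraints evaluate it.

The obstacle is continuity: the index cannot be correct along cell boundaries. Covering $X$ by the interiors of shifted grids would take order $d$ copies. Instead, near the boundaries of one grid we switch to a coarser grid and approximate the missing scales directly. This is affordable because it is needed only near those boundaries. Only two consecutive grids are in use at any point, so two groups of variables serve all of them.

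## 5 Lower bounds on the number of variables

**Theorem 3.** *There is an absolute constant $C_0$ such that, for small $\epsilon$,*
$$m^*(n,q,\epsilon)>N^{1+2^{-C_0n}}$$
*in each of the following cases:*

*(a) $k\ge3$, $q=0$ and $2^{3C_0n}\le\log(1/\epsilon)$;*

*(b) $k\ge4$, $q\le\sqrt N$ and $2^{3C_0n}\le d$.*

*The threshold for $\epsilon$ depends only on $k$ and $d$.*

The hard target contains independent random polynomials at many scales. With few variables, there is a scale at which the active cells are either wide or very thin, relative to cubes of side about $\epsilon^{1/k}$. The wide cells supply few parameters in each cube. A small random sample of the thin cells then determines the output at many points. Together these would describe the random polynomials too cheaply.

**Corollary.** *Let $3\le k<2d$. As $\epsilon\to0$, the least number of variables is:*

1. *$\Theta(\log(1/\delta))$ for separable programs with $O(N^{1+\delta})$ constraints, for each fixed $0<\delta\le1/2$;*
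2. *$\Theta(\log\log(1/\epsilon))$ for separable programs with $O(N)$ constraints;*
3. *$\Theta(\log d)$ for programs with $O(N)$ constraints of which at most $\sqrt N$ are linking, if $k\ge4$ and $d\ge d_0$.*

*Proof.* The upper bounds are Theorems 1 and 2. The lower bounds follow from Theorem 3, since $N^{2^{-C_0n}}\to\infty$ throughout its range. ∎

The proof of Theorem 3(a) uses only that $\pi$ is a sum of at most $2n$ functions that are affine on the cells of convex partitions, with $m$ cells in total. It therefore also covers the discontinuous approximants of Davydov and Rabarison.

## 6 Conclusion

In high dimension, one LP with $O_k(\log d)$ variables attains the rate of the deep construction of Jin et al. This is optimal when few constraints are linking, and without linking constraints the answer is $\Theta(\log\log(1/\epsilon))$.

With unrestricted linking constraints, we only place the minimum between $k/2$ and $O_k(\log d)$. The case $k=3$ of Theorem 3(b) also remains open. Our constructions do not control the size of the coefficients.

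# Appendix

## A Proofs for "Preliminaries"

We use Warren's bound in the form given by Goldberg and Jerrum (1995). If $S\ge P$, then at most $S$ polynomials of degree at most $D$ in $P$ real variables realize at most
$$(8eDS/P)^P \tag{2}$$
sign vectors, with zero counted as a sign.

**Lemma 1.** *Consider an LP with $n$ variables and $\mu$ constraints whose data and readout are affine in a parameter vector. Fix $\theta$ thresholds. There are at most $\mu^n(1+n+\mu+\theta)$ polynomials of degree at most $n+1$ whose signs determine how the output compares with each threshold, whenever the minimizer is unique.*

*Proof.* A unique minimizer is given by a nonsingular set of $n$ rows that is primal and dual feasible. For each set of $n$ rows, take its determinant and the Cramer numerators of the multipliers, the slacks, and the output minus each threshold. ∎

### Proof of Proposition 1

Take $f(x)=\|x\|^2/(2d)$. Each of the at most $m^n$ bases is optimal on a convex set where $\pi$ is affine. Comparing the midpoint of a segment with its endpoints shows that this set has diameter $O(\sqrt\epsilon)$. The sets cover $X$, which gives the first inequality.

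Disjoint bumps give $cN$ points at which members of $F_{k,d}$ take arbitrary values $\pm2\epsilon$. We may assume $n\le m$, because minimizers are unique. A program has $O(nm)$ coefficients, so Lemma 1 and (2) give $2^{cN}\le(Cm^{n+2}N)^{Cnm}$. Taking logarithms gives the second inequality. ∎

## B Proofs for "Approximation by separable programs"

Let $\psi$ be continuous on a compact set $E$. Define $\operatorname{dc}(\psi,E,\tau)$ as the least $M$ such that $|\psi-(U-V)|<\tau$ on $E$, where $U$ and $V$ are each a maximum of at most $M$ affine functions. Set it to zero if $E$ is empty. Two epigraph variables and $2M$ constraints compute $U-V$.

**Lemma 2.** *For affine $\ell$ and $E_\pm=E\cap\{\pm\ell\ge0\}$,*
$$\operatorname{dc}(\psi,E,\tau)\le\operatorname{dc}(\psi,E_+,\tau)+\operatorname{dc}(\psi,E_-,\tau).$$

*Proof.* Assume both parts are nonempty, and let $U_\pm-V_\pm$ be approximants on them. By compactness, both have error below $\tau$ on $E\cap\{|\ell|\le\delta\}$ for some $\delta>0$. Put
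$$U=\max(U_++\Gamma\ell,\ U_--\Gamma\ell),\qquad V=\max(V_++\Gamma\ell,\ V_--\Gamma\ell).$$
The difference $U-V$ always lies between the two approximants. For large $\Gamma$, it equals the correct one on $E\cap\{|\ell|\ge\delta\}$. ∎

By induction, $\operatorname{dc}$ is subadditive over every subdivision made by successive hyperplane cuts.

Fix the following constants, which depend only on $k$:
$$\sigma=\sqrt{\frac{k+2/3}{k+1}},\qquad t=\Big\lceil\frac{k+1}{\sigma(1-\sigma)}\Big\rceil,\qquad d_0=2t(k+1).$$
For a grid of mesh $H$, split each cube into $d!$ simplices by the order of its local coordinates. Let $\phi_a$ be the continuous piecewise affine hat function at the vertex $Ha$.

**Lemma 3.** *There is $R=R(k)$ such that, if $2d\ge k+1$, every function*
$$\sum_a\phi_a(x)\sum_{|\alpha|<t}c_{a,\alpha}(x/H-a)^\alpha,\qquad |c_{a,\alpha}|\le1,$$
*is a sum of $R$ continuous functions $\psi$ satisfying $\operatorname{dc}(\psi,Q,\tau)\le C\tau^{-d/(k+1)}$ for every grid cube $Q$ and $0<\tau\le1$.*

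*Proof.* Suppose first that $d\ge d_0$. Split the coordinates into $d_0$ blocks of size at most $2d/d_0$. Let $\mathcal I$ be the family of unions of $t$ blocks. It has $\binom{d_0}{t}$ members, each with at most $d/(k+1)$ coordinates.

Assign every monomial to a member of $\mathcal I$ that contains its variables. This gives summands $\sum_a\phi_a(x)P_{a,I}(x_I)$, one for each $I\in\mathcal I$. Cut $Q$ into simplices, and cut the coordinates in $I$ at spacing $c\tau H$. On each piece, freezing the argument of $P_{a,I}$ gives an affine function with error below $\tau$. Lemma 2 yields the bound.

Now suppose $d<d_0$, so that the number of summands may depend on $d$. Fix $\alpha$ and a residue class $\bar a\in(\mathbb Z/3)^d$. Let $u_l$ be the piecewise affine function whose value at $Ha$ is the representative of $a_l-\bar a_l$ in $\{-1,0,1\}$. If $a\equiv\bar a$, then $u_l=x_l/H-a_l$ on the support of $\phi_a$. The contribution of this class and monomial is therefore
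$$\Big(\sum_{a\equiv\bar a}c_{a,\alpha}\phi_a\Big)\prod_lu_l^{\alpha_l}.$$
Apply the identity
$$y_1\cdots y_s=\frac1{2^ss!}\sum_{\varsigma\in\{\pm1\}^s}\varsigma_1\cdots\varsigma_s\Big(\sum_i\varsigma_iy_i\Big)^s.$$
Each resulting summand is a multiple of $u^s$, where $s\le t$, $|u|\le t$, and $u$ is continuous and affine on each simplex. Cut each simplex along level sets of $u$ at spacing $c\sqrt\tau$, and linearize $u^s$ on each piece. There are $C\tau^{-1/2}\le C\tau^{-d/(k+1)}$ pieces per cube. ∎

**Scales.** Let $h\le1/2$ be a power of two, and put $r_i=h^{-\sigma^i}$ for $i\ge0$. Let $H_i$ be the power of two in $(r_ih/2,r_ih]$, and let $\mathcal G_i$ be the grid of mesh $H_i$. Let $J$ be the first index with $r_J<2$. Then $H_0=1$ and $H_i=h$ for $i\ge J$. Since $r_{J-1-l}\ge2^{\sigma^{-l}}$, for every fixed $\theta>0$ we have
$$\sum_{i\le J+2}r_i^{-\theta}=O(1). \tag{3}$$

Extend $f\in F_{k,d}$ to $\mathbb R^d$ with $W^{k,\infty}$ norm at most $C$ (Stein 1970, Chapter VI). Fix a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k-1$ vanish. For $i\ge1$, let $f_i$ be the convolution of $f$ with this kernel at scale $H_i$, and put $f_0=0$. Taylor's theorem and differentiation of the kernel give
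$$\|\partial^\alpha(f-f_i)\|_\infty\le CH_i^{k-|\alpha|}\ \ (|\alpha|\le k),\qquad
\|\partial^\alpha f_i\|_\infty\le CH_i^{k-|\alpha|}\ \ (k\le|\alpha|\le t). \tag{4}$$

**Lemma 4.** *Assume $2d\ge k+1$.*

*(a) For $i<J$, put $\tau_i=h^kr_i^{-1/3}$. The band $g_i=f_{i+1}-f_i$ is within $C\tau_i$ of a sum of $R$ continuous functions $\psi$ with*
$$\sum_{Q\in\mathcal G_{i+2}}\operatorname{dc}(\psi,Q,\tau_i)\le Ch^{-d}r_i^{-1/6}.$$

*(b) For $i\le J$, the tail $f-f_i$ is within $Ch^k$ of a sum of $R$ continuous functions $\psi$ with $\operatorname{dc}(\psi,Q,h^k)\le Cr_i^d$ on every grid cube $Q$ of side $h$.*

*Proof.* (a) By (4), $\|\partial^\alpha g_i\|_\infty\le CH_i^kH_{i+1}^{-|\alpha|}$ for $|\alpha|\le t$. Use the hat functions of $\mathcal G_{i+2}$ to blend the Taylor polynomials of degree $t-1$ at its vertices. The error is at most
$$CH_i^k(H_{i+2}/H_{i+1})^t\le Ch^kr_i^{\,k-t\sigma(1-\sigma)}\le C\tau_i.$$
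The coefficients, normalized as in Lemma 3, are at most $CH_i^k$. That lemma gives $Cr_i^{d(k+1/3)/(k+1)}$ pieces per cube, and there are at most $Ch^{-d}r_i^{-d\sigma^2}$ cubes. The product is $Ch^{-d}r_i^{-d/(3k+3)}\le Ch^{-d}r_i^{-1/6}$.

(b) Blend Taylor polynomials of degree $k-1$ on the grid of mesh $h$. By (4), the error is at most $Ch^k$ and the normalized coefficients are at most $Ch^kr_i^k$. Apply Lemma 3. ∎

### Proof of Theorem 1

For $T\ge0$, put $T'=\min(T,J)$ and write $f=\sum_{i<T'}g_i+(f-f_{T'})$. Lemmas 2 and 4, together with (3), give a separable program with error $Ch^k$, at most $2R(T+1)$ variables, and at most
$$Ch^{-d}r_{T'}^d\le Ch^{-d(1+\sigma^T)}$$
constraints. The constants do not depend on $T$.

Choose $h\asymp\epsilon^{1/k}$ so that the error is at most $\epsilon$. For $n\ge4R$, take $T=\lfloor n/(2R)\rfloor-1\ge n/(6R)$. ∎

## C Proofs for "The role of linking constraints"

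We first record the usual lexicographic way to merge layers.

**Lemma 5.** *Let $z_i^*=\max_l\ell_{il}(x,z_1^*,\dots,z_{i-1}^*)$, with each $\ell_{il}$ affine. For large $W$, the vector $z^*$ uniquely minimizes $\sum_iW^{-i}z_i$ subject to $z_i\ge\ell_{il}(x,z_1,\dots,z_{i-1})$ for all $i,l$.*

*Proof.* For feasible $z$, put $s_i=z_i-\max_l\ell_{il}\ge0$. Induction gives $|z_i-z_i^*-s_i|\le L\sum_{j<i}s_j$, with $L$ independent of $x$ and $z$. The objective thus exceeds its value at $z^*$ by at least $(1-L/(W-1))\sum_iW^{-i}s_i$. Take $W>L+1$. ∎

### Proof of Theorem 2

Keep the notation of Appendix B. Choose $T=O_k(\log d)$ with
$$\sigma^Tk\big((d+1)^t+d\big)\le\sigma^2/2, \tag{5}$$
and take $h$ small enough that $J>T$. By Lemma 4(a), $f_T$ can be approximated within $Ch^k$ using $2RT$ variables and $O(h^{-d})$ nonlinking constraints. It remains to approximate $f-f_T$.

**Step 1: regions.** Let $\rho_j(x)$ be the distance from $x$ to the hyperplanes bounding the cubes of $\mathcal G_{j+1}$. It is nonincreasing in $j$. Put $\omega=h/(8J+16)$, and for $T\le j\le J$ define
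$$E_j=\{x\in X:\ \rho_j(x)\ge4j\omega,\ \ \rho_{j+1}(x)\le(4j+6)\omega\}.$$
Omit the first condition for $j=T$ and the second for $j=J$. These compact sets are disjoint whenever their indices differ by at least two. For $\iota\in\{0,1\}$, let $Y_\iota$ be the union of the $E_j$ with $j\equiv\iota\pmod2$.

**Step 2: a subdivision.** Start with the box $X$, and carry out the following for $j=T+1,\dots,J$.

1. Cut each current box along $\mathcal G_{j+1}$.
2. From each piece, cut off $2d$ *outer slabs*, leaving the box where $\rho_j\ge(4j+1)\omega$.
3. Cut off $2d$ *inner slabs*, leaving the box where $\rho_j\ge(4j+3)\omega$. These boxes become current.

A slab from stage $j$ satisfies $\rho_j\le(4j+3)\omega$, and also $\rho_{j-1}\ge(4j-1)\omega$ if $j>T+1$. It therefore meets no region other than $E_{j-1}$ and $E_j$. Relative to $X$, outer slabs lie in the interior of $E_{j-1}$, and inner slabs lie in the interior of $E_j$. The final boxes lie in the interior of $E_J$ and meet no other region.

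By (3), the subdivision has $O(h^{-d})$ pieces. Each lies in the relative interior of $Y_0$ or of $Y_1$. Hence the closures of $X\setminus Y_1$ and $X\setminus Y_0$ are disjoint, and no piece meets both. Apply Lemma 2 to the function equal to $1$ on the first closure and $-1$ on the second. We obtain a difference $\nu$ of two maxima of $O(h^{-d})$ affine functions with
$$\nu>1/2\ \text{ on }X\setminus Y_1,\qquad \nu<-1/2\ \text{ on }X\setminus Y_0. \tag{6}$$

Now fix $\iota$. For $j\equiv\iota$, cut the slabs from stage $j$ along $\mathcal G_{j+2}$. Each cube of $\mathcal G_{j+2}$ then contains at most $8d$ pieces that meet $E_j$. So for every continuous $\psi$ on $Y_\iota$,
$$\operatorname{dc}(\psi,Y_\iota,\tau)\le8d\sum_{j\equiv\iota}\ \sum_{Q\in\mathcal G_{j+2}}\operatorname{dc}(\psi,E_j\cap Q,\tau). \tag{7}$$

On $E_j$ we use the decomposition $f-f_T=(f-f_j)+(f_j-f_T)$.

**Step 3: the term $f-f_j$.** Put $j'=\min(j+T,J)$ and write $f-f_j=\sum_{j\le i<j'}g_i+(f-f_{j'})$. By Lemma 4, this is within $Ch^k$ of a sum of $R(T+1)$ functions $\psi_{j,l}$, padded with zeros if necessary. For each $l$, define a continuous function on $Y_\iota$ by using $\psi_{j,l}$ on $E_j$.

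We bound (7) at tolerance $h^k$. Each band occurs for at most $T$ values of $j$, so the bands cost $O(h^{-d})$ in total. The zeros cost $O(\sum_jH_{j+2}^{-d})=O(h^{-d})$.

The set $E_j$ meets at most $Ch^{-d}/r_{j+2}$ grid cubes of side $h$. For $j<J$, this holds because $\rho_{j+1}<h/2$ on $E_j$, and for $j=J$ it is trivial. By (5), $r_{j'}^d\le2^dr_{j+2}^{1/2}$. The tails therefore cost
$$Ch^{-d}\sum_jr_{j+2}^{-1/2}=O(h^{-d}).$$
Thus $2R(T+1)$ variables and $O(h^{-d})$ nonlinking constraints handle this term on all of $Y_\iota$.

**Step 4: the term $f_j-f_T$.** On each cube of $\mathcal G_{j+1}$, take the Taylor polynomial of degree $t-1$ at the lower corner, in coordinates normalized to the unit cube. By (4), its error is at most $CH_j^k(H_{j+1}/H_j)^t\le Ch^k$, and its coefficients are at most $Ch^kr_T^k$. Round the coefficients to multiples of $h^k$.

Number the resulting pairs $(j,P)$ by consecutive integers. There are at most $(J+1)(Cr_T^k)^{(d+1)^t}$ pairs. Let $\kappa(x)$ be the number of the pair at $x\in Y_\iota$. It is locally constant: for $j>T$ the set $E_j$ avoids the boundaries of $\mathcal G_{j+1}$, and for $j=T$ the polynomial is zero. By (7), two variables and $O(h^{-d})$ nonlinking constraints compute $\tilde\kappa$ with $|\tilde\kappa-\kappa|<1/3$ on $Y_\iota$.

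Split $P=\sum_{I\in\mathcal I}P_I$ as in Lemma 3. On the compact set $\{(y,x_I):x\in Y_\iota,\ |y-\kappa(x)|\le1/3\}$, define
$$\Phi_I(y,x_I)=P_I\big(\operatorname{frac}(x_I/H_{j+1})\big),$$
where $(j,P)$ is the pair whose number is nearest to $y$. This function is continuous, for the same reasons that $\kappa$ is.

Cut at half-integer values of $y$, then along the corresponding grid, and then at spacing $cH_{j+1}r_T^{-k}$ in the coordinates $I$. The oscillation of $\Phi_I$ on each piece is below $h^k$. By (5), the number of pieces is at most
$$C(J+1)\,r_T^{\,k((d+1)^t+d)}h^{-d/(k+1)}\le C(J+1)h^{-1/2-d/4}=o(h^{-d/2}).$$
Approximate each $\Phi_I$ by Lemma 2 and substitute $y=\tilde\kappa(x)$. This takes $O_k(1)$ variables and $o(h^{-d/2})$ constraints, which may be linking.

**Step 5: assembly.** Steps 3 and 4 give continuous functions $y_0,y_1$ on $X$ such that $y_\iota$ is within $Ch^k$ of $f-f_T$ on $Y_\iota$. With two more variables and four constraints, form
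$$\max(y_0+\Gamma\nu,\ y_1-\Gamma\nu)-\Gamma\max(\nu,-\nu).$$
If $\nu(x)\ge0$, then $x\in Y_0$ by (6), and the expression equals $\max(y_0,y_1-2\Gamma\nu)$. Either $x\in Y_1$, so that $y_1$ is also accurate, or $\nu(x)>1/2$, so that the maximum is $y_0$ for large $\Gamma$. The case $\nu(x)<0$ is symmetric. The error is thus at most $Ch^k$ everywhere.

Lemma 5 turns the whole construction into one LP. It has $O_k(T)$ variables and $O(h^{-d})$ constraints, of which $o(h^{-d/2})$ are linking. Choose $h\asymp\epsilon^{1/k}$ so that the error is at most $\epsilon$. ∎

## D Proofs for "Lower bounds on the number of variables"

We use two standard facts.

- If the unit cube is divided into subcubes of side $1/M$, those meeting the boundary of a convex subset have total volume at most $C/M$.
- For each nonzero polynomial $\Delta$ on a unit cube there is $C$ such that every subset of measure $\theta>0$ contains a point with $|\Delta|\ge\theta^C/C$. This follows from the multivariate Remez inequality (Brudnyi and Ganzburg 1973).

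**Lemma 6.** *For $0<p\le1$ there is a family $\mathcal A_p$ of at most $Cp^{-2(d+1)}$ affine bijections with the following property. Every convex $K\subseteq X$ with $|K|\ge p$ satisfies $K\subseteq\varphi(X)$ and $|\det\varphi|\le C|K|$ for some $\varphi\in\mathcal A_p$.*

*Proof.* Ellipsoids have finite VC dimension. By the $\varepsilon$-net theorem (Haussler and Welzl 1987), some set $\mathcal Y$ of at most $Cp^{-1}\log(2/p)\le Cp^{-2}$ points meets every ellipsoid in $X$ of volume at least $cp$.

By John's theorem, there are affine coordinates in which $K$ lies between the balls of radii $1$ and $d$. Fix $d+1$ small balls in the unit ball such that any choice of one point from each spans a simplex of volume bounded below. For suitable $c$, each of these balls contains a point $y_i\in\mathcal Y$. The parallelotope $y_0+\sum_{i=1}^d[-C,C](y_i-y_0)$ contains $K$ and has volume $O(|K|)$. There are at most $(\#\mathcal Y)^{d+1}$ such parallelotopes. ∎

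### Proof of Theorem 3

**Setup.** Put $\gamma=1/200$, $T=800n/\gamma$ and $C_0=800/\gamma+3$. Choose $h=2^{-\Lambda}$, with $\Lambda$ an integer, so that $\epsilon\le h^k<2^k\epsilon$. In both cases, $2^{T+3}\le2^{C_0n}\le\sqrt\Lambda$ for small $\epsilon$. In this appendix the scales are
$$r_j=2^{2^j\lfloor\Lambda/2^{T+1}\rfloor},\qquad0\le j<T.$$
They satisfy
$$2^{\sqrt\Lambda}\le h^{-2^{-T-2}}\le r_j\le h^{-1/4}. \tag{8}$$
In particular, $C^n$ and $\Lambda^C$ are $r_j^{o(1)}$. All $o(1)$ terms refer to $\epsilon\to0$ and are uniform in $n$ and $j$.

Since $N^{1+2^{-C_0n}}\le4^dh^{-d}r_0^{d/2}\le h^{-d}r_0^d$, it suffices to defeat all programs with
$$m\le h^{-d}r_0^d. \tag{9}$$

Let $s=2$ in case (a) and $s=3$ in case (b), so that $k\ge s+1$. Let $w=\binom{d+s}{s}$ be the number of monomials of degree at most $s$.

Fix a smooth function $\chi$ supported in $(0,1)^d$ that equals one on a set of volume at least $0.99$. For each $j$ and each grid cube of side $r_jh$, place a copy of $\chi P$ on that cube. Here $P$ has degree at most $s$ in the normalized coordinates of the cube, and all coefficients are independent and uniform on $[-h^kr_j^{s+1/2},h^kr_j^{s+1/2}]$.

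Let $f$ be the sum of all these functions. Its $W^{k,\infty}$ norm is at most $C\sum_jr_j^{-1/2}\le1$. We show that, with positive probability, no program satisfying (9) approximates $f$ within $h^k$.

Steps 1–4 assign a short certificate to every such program, without reference to $f$. Steps 5 and 6 show that each certificate accommodates few targets.

**Step 1: choosing a scale.** Discard constraints that contain no variable. Combine the remaining nonlinking constraints into a lower and an upper bound for each variable, where these exist. This gives at most $2n$ *envelopes* $\zeta_i(x)$. Each is affine on the cells of a convex partition of $X$, and there are at most $m$ cells in total.

For almost every $x$, let $Q(x)$ be its grid cube of side $h$ and $S_i(x)$ its cell in partition $i$. Define
$$\xi_i(x)=\log\frac{|Q(x)|}{|S_i(x)\cap Q(x)|},\qquad L_j=d\log r_j,\qquad
\Psi_j(x)=\sum_i\min\Big(\frac{\xi_i(x)}{L_j},\frac{L_j}{\xi_i(x)}\Big),$$
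where a term is zero if $\xi_i=0$. Since $L_{j+1}=2L_j$, we have $\sum_j\Psi_j\le8n$. By Markov's inequality, some $j$ satisfies $\Psi_j\le\gamma$ outside a set of volume $8n/(T\gamma)=0.01$. Fix this $j$, and write $r=r_j$ and $L=L_j$.

**Step 2: describing cells.** Give every cell $S$ of volume at least $h^{3d}$ a *core* $S^\circ$, as follows. Choose $\varphi\in\mathcal A_{h^{3d}}$ for $S$, divide $X$ into subcubes of side $1/\lceil Cn\rceil$, and take the union of their images that lie in the interior of $S$. For suitable $C$, the core misses at most $|S|/(400n)$ of the volume. All cores belong to a fixed family of size
$$\exp\big(C\Lambda+(Cn)^d\big)=\exp(r^{o(1)}).$$
Cells without a core have total volume at most $mh^{3d}\le h^d$.

Call $x$ *good* if $\Psi_j(x)\le\gamma$, the cutoff $\chi$ at scale $j$ equals one at $x$, and $x\in S_i(x)^\circ$ for every $i$. The good points have volume at least $0.97$.

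Put $N'=(rh)^{-d}/4\ge h^{-3d/4}/4$. Average over the $r^d$ positions of a cube of side $h$ within a cube of side $rh$. For some position, there are $2N'$ cubes $Q$ of side $h$, in distinct cubes of side $rh$, each of which is at least half good.

**Step 3: local interpolation sets.** Fix one such $Q$ and rescale it to the unit cube. Put $I(x)=\{i:\xi_i(x)\le L\}$ and $\beta=4^{-n}/2$. For some $I$, the set $G$ of good points of $Q$ with $I(x)=I$ has volume at least $\beta$.

For $x\in G$ we have $\prod_{i\in I}|S_i(x)\cap Q|\ge e^{-\gamma L}$. These products sum to one over all tuples of cells, so at most $e^{\gamma L}$ tuples occur. The corresponding convex sets $K=Q\cap\bigcap_{i\in I}S_i$ have disjoint interiors. One of them must satisfy
$$|G\cap K|\ge\tfrac\beta2\big(|K|+e^{-\gamma L}\big),$$
because the right sides sum to at most $\beta$. Put $p=\beta e^{-\gamma L}/2=r^{-\gamma d-o(1)}$, and choose $\varphi\in\mathcal A_p$ for this $K$. Then $|\varphi^{-1}(G\cap K)|\ge c\beta$.

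Let $\Delta(y_1,\dots,y_w)=\det(y_a^\alpha)_{a,\,|\alpha|\le s}$, a nonzero polynomial. Divide $X$ into subcubes of side $1/M$, where $M=\lceil C\beta^{-C}\rceil$ and $C$ is large. Consider the subcubes that lie in the interior of $\varphi^{-1}(K)$ and in which $\varphi^{-1}(G)$ has density at least $c\beta/4$. Their union has volume at least $c\beta/2$.

By the Remez inequality and the Lipschitz continuity of $\Delta$, we can choose $w$ of these subcubes such that $|\Delta|\ge r^{-o(1)}$ on their product. Let $Z_1,\dots,Z_w\subseteq K$ be their images under $\varphi$.

Substitution by $\varphi$ acts block triangularly on polynomials, with the symmetric powers of its linear part on the diagonal. It therefore multiplies $\Delta$ by $\det\varphi$ raised to the power $d^{-1}\sum_{|\alpha|\le s}|\alpha|\le sw/d$. Since $|\det\varphi|\ge p$,
$$|\Delta|\ge r^{-\gamma sw-o(1)}\ \text{ on }Z_1\times\dots\times Z_w,\qquad |Z_a\cap G|\ge p\,r^{-o(1)}\ge e^{-L}. \tag{10}$$
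The number of possible tuples $(I,Z_1,\dots,Z_w)$ is at most
$$4^n\cdot Cp^{-2(d+1)}M^{dw}\le r^{4\gamma w+o(1)}. \tag{11}$$

**Step 4: sampling cells.** Keep each cell of each partition independently with probability $\rho=e^{-3L}$. By (9), the expected number kept is at most $4N'r^{-d}$.

Call $x\in Z_a\cap G$ *resolved* if $S_i(x)$ is kept for every $i\notin I$. Let $Y$ be the resolved fraction of $Z_a\cap G$. For independent uniform points $x,x'$ of this set,
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=\mathbb E_{x,x'}\,\rho^{-u(x,x')},$$
where $u(x,x')$ counts the indices $i\notin I$ with $S_i(x)=S_i(x')$.

Fix $x$ and order these indices so that $\xi_{(1)}(x)\le\xi_{(2)}(x)\le\cdots$. Since $\Psi_j(x)\le\gamma$, we have $\xi_{(l)}(x)\ge lL/\gamma$. If the last shared cell has rank $l$, then $u\le l$. By (10), the probability that $x'$ shares this cell is at most $e^{L-lL/\gamma}$. Hence
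$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\sum_{l\ge1}e^{(1+3l-200l)L}=1+o(1),$$
and $\Pr(Y=0)=o(1)$.

By Markov's inequality, there is an outcome in which at most $8N'r^{-d}$ cells are kept and at least $N'$ of our cubes have a resolved point in every $Z_a$. Select exactly $N'$ such cubes. The *certificate* of the program records:

- its numbers of variables and linking constraints, and which envelopes exist;
- the scale $j$, the position, and the selected cubes;
- the tuple $(I,Z_1,\dots,Z_w)$ for each selected cube;
- the cores of the kept cells, each labelled by its partition.

There are $\exp(o(N'))$ possible lists of cores and at most $r^d2^{4N'}$ selections of cubes. By (11), the number of certificates at scale $j$ is at most
$$r^{(4\gamma w+o(1))N'}. \tag{12}$$

For each certificate, fix *test points* $y_{Q,a}\in Z_a$ at which the cutoff at scale $j$ equals one and which lie in a listed core with label $i$ for every $i\notin I$. The resolved points show that such points exist, and the choice depends only on the certificate.

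For every program with this certificate, the envelopes at the test points are given by one affine function for each pair $(Q,i)$ with $i\in I$, and one affine function for each listed core.

**Step 5: the outputs allowed by a certificate.** Fix a certificate. Let $\mathcal M\subseteq\mathbb R^{wN'}$ be the set of vectors $(\pi(y_{Q,a}))$ over all programs with this certificate. Put $\eta=h^k\sqrt r$. We claim that, inside any axis-parallel cube of side $C\eta$, the set $\mathcal M$ can be covered by
$$r^{(w/3+o(1))N'} \tag{13}$$
cubes of side $h^k$. To prove this, compare each coordinate with $O(\sqrt r)$ thresholds at spacing $h^k$, and count the outcomes.

In case (a), $\pi$ is a constant plus a linear combination of envelopes. Absorb the weights into the affine functions. In each cube, merge the constant and the terms with $i\in I$ into one affine function. The outputs are then linear in $P=(d+1+o(1))N'$ parameters. By (2), there are at most $(C\sqrt r)^P$ outcomes. This gives (13), since $(d+1)/2=w/(d+2)\le w/3$.

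In case (b), also regard the linking constraints, the objective and the readout as parameters. Since $q=o(N')$, we may take $P=3ndN'$. At each test point, the LP reduces to at most $q+2n$ constraints whose data are affine in these parameters. Lemma 1 and (2) give at most
$$h^{-d(n+1)P}\le r^{3n(n+1)d^{7/3}N'}$$
outcomes, where we used (8) and $2^{T+2}\le d^{1/3}$. The hypothesis $d\ge2^{3C_0n}$ implies $3n(n+1)d^{7/3}\le d^3/18\le w/3$. This proves (13).

**Step 6: the union bound.** Keep the certificate fixed, and condition on the random polynomials at all scales other than $j$. For each selected cube $Q$, express its polynomial at scale $j$ in the normalized coordinates of $Q$. These coefficient vectors are independent, and each is uniform on a symmetric parallelotope $\Omega\subset\mathbb R^w$.

A monomial in the coordinates of $Q$ has coefficients at most $Cr^s$ in the coordinates of the larger cube. Hence $\Omega\supseteq[-c\eta,c\eta]^w$, and $\Omega$ can be covered by $C|\Omega|/\eta^w$ boxes of side $\eta$.

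On a product of $N'$ such boxes, the vector $(f(y_{Q,a}))$ stays in a cube of side $C\eta$. If a program with this certificate approximates $f$, that vector lies within $h^k$ of $\mathcal M$. By (13), it then lies in a set of volume at most
$$(3h^k)^{wN'}r^{(w/3+o(1))N'}.$$
By (10), the affine map from coefficients to test values has determinant at least $r^{-(3\gamma w+o(1))N'}$ in absolute value. Summing over the products of boxes bounds the probability for this certificate by
$$r^{(-1/2+1/3+3\gamma+o(1))wN'}.$$

Multiply by (12) and sum over the scales. The probability that any program satisfying (9) approximates $f$ within $h^k$ is at most
$$\sum_{j<T}r_j^{(-1/6+7\gamma+o(1))wN'_j}\le T\,r_0^{-1/10}<1,$$
where $N'_j$ is the value of $N'$ at scale $j$. Some $f\in F_{k,d}$ is therefore approximated by none of these programs. ∎
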